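\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Mp}{\mathcal M_+}
\newcommand{\Mm}{\mathcal M_-}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\epot}{\epsilon_{\mathrm{pot}}}
\newcommand{\ehash}{\epsilon_{\mathrm{hash}}}

\title{Counting Erasures at One Check Gives the Potential Thresholds of\\
MacKay--Neal/Hsu--Anastasopoulos CSS Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Kasai's theorem on erasure decoding of spatially coupled MacKay--Neal/Hsu--Anastasopoulos CSS codes. For all integers $2\leq j_Z<j_X<k$, the two constituents have potential thresholds $j_Z/k$ and $1-j_X/k$. If the erasure probability lies $\delta>0$ below the smaller one, density evolution converges to zero residual for every coupling width $w\geq2k/\delta$, given an ideal message seed on at least $w$ consecutive sections. When $j_Z+j_X=k$, both thresholds are the hashing bound for the design rate. The original proof, for $k\leq60$, uses a computer certificate, and a later proof of the required positivity compares fixed-point branches of different degrees. Here positivity follows from one estimate on the number of erased inputs of a check, and convergence follows from the discrete product rule. The proof is self-contained and uses no computer. Like the original theorem, the result concerns density evolution and makes no finite-length claim.
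\end{abstract}

\section{Introduction}

A Calderbank--Shor--Steane (CSS) code is built from two binary linear codes, one of which contains the dual of the other \cite{CS,Steane}. On the quantum erasure channel, the hashing bound at rate $R$ is the erasure probability $(1-R)/2$ \cite{BDS}. MacKay--Neal (MN) codes \cite{MacKay} and Hsu--Anastasopoulos (HA) codes \cite{HA} are mutually dual families of punctured sparse-graph codes, and Kasai nested them to obtain CSS codes \cite{KasaiGV}.

Spatial coupling goes back to low-density parity-check convolutional codes \cite{FZ}. It raises the threshold of belief-propagation (BP) decoding on the erasure channel \cite{KRU}. For a density-evolution (DE) recursion with several message types, Yedla, Jian, Nguyen and Pfister showed how to deduce convergence of the coupled system from positivity of a potential of the uncoupled one \cite{YJNP}. Coupled MN and HA codes were introduced in \cite{KS}, and this method showed that particular degree families achieve capacity \cite{OJKP,OK}.

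Kasai applied the method to the nested CSS codes \cite[Theorems 5--8]{Kasai}. For $2\leq j_Z<j_X<k\leq60$, that paper determines both potential thresholds and proves convergence of ideally seeded DE below them. Its proof has two substantial parts. Positivity of the MN potential is checked by computer on $384895$ rational intervals. Convergence is then obtained by shifting a one-sided chain and bounding the Hessian of a coupled potential.

The closest later work is \cite{KasaiMD}, also by Kasai. Its Lemma~6.3 proves MN positivity by hand for all degrees. It expresses the potential algebraically along a fixed-point branch, makes two comparisons between degrees, and proves an inequality in a base case. Inserting that lemma into \cite{Kasai} already removes the restriction $k\leq60$, so we do not claim the larger degree range as new.

This paper simplifies both parts. At a fixed point, the MN potential is positive exactly when a check with at least two erased inputs has fewer than $k$ of them on average. At a nontrivial fixed point, one of the fixed-point equations bounds this average by $2+\ln(k-1)<k$ (Theorem~\ref{thm:positive}). No branch is parameterized and no degrees are compared. For convergence, we sum the discrete product rule along a monotone profile and bound its three terms (Theorem~\ref{thm:coupling}). This is a discrete form of the spatial integration used in \cite{KRUwave,KasaiMD}. It needs no coupled potential, Hessian, Lipschitz constant or stability analysis at the origin, and it gives the explicit width $2k/\delta$. We keep the classical HA--MN duality and include its short proof. No result from the literature is assumed in the proofs.

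\section{The Sparse CSS Erasure Model}\label{sec:model}

We recall the ensemble of \cite{KasaiGV,Kasai} only to explain the parameters. Let $2\leq j_Z<j_X<k$ be integers. Take binary matrices $A_Z,A_X,B$ with $n$ columns, row weight $k$, and column weights $j_Z,j_X,k$, where $A_X$ is obtained by appending rows to $A_Z$. The codes $C_Z$ and $C_X$ are the projections to the last $n$ coordinates of the kernels of
\[
 \begin{bmatrix}A_Z&0\\B&I_n\end{bmatrix}
 \qquad\text{and}\qquad
 \begin{bmatrix}A_X^T&B^T\end{bmatrix}.
\]
The first is an HA code, the second is an MN code, and $C_Z^\perp\subseteq C_X$. The design rate of this CSS pair and the associated hashing-bound parameter are
\begin{equation}\label{eq:hash}
 R_Q^{\mathrm{des}}=\frac{j_X-j_Z}{k},\qquad
 \ehash=\frac{1-R_Q^{\mathrm{des}}}{2}.
\end{equation}
Each qubit is erased with probability $\epsilon$, and BP runs separately on the two sparse matrices. All our statements concern the deterministic recursions of the next section, which are those of \cite{Kasai}.

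\section{Density Evolution for the Two Constituents}\label{sec:de}

When one constituent is under discussion, $j$ stands for its degree $j_Z$ or $j_X$, and we assume only $2\leq j<k$. The Z side has messages $x_Z=(a,b)\in[0,1]^2$ and a channel message $c\in[0,1]$. The X side has messages $x_X=(d,e)\in[0,1]^2$. The check maps are
\begin{align*}
 (\hat a,\hat b)=g_Z(a,b;c)
   &=\bigl(1-(1-a)^{k-1},\ 1-(1-c)(1-b)^{k-1}\bigr),\\
 (\hat d,\hat e)=g_X(d,e)
   &=\bigl(1-(1-d)^{j-1}(1-e)^k,\ 1-(1-d)^j(1-e)^{k-1}\bigr),
\end{align*}
and the variable maps are
\[
 f_Z(\hat a,\hat b)=\bigl(\hat a^{j-1}\hat b^k,\ \hat a^j\hat b^{k-1}\bigr),
 \qquad
 f_X(\hat d,\hat e)=\bigl(\hat d^{k-1},\ \epsilon\hat e^{k-1}\bigr).
\]
One uncoupled iteration applies $g$, then $f$, and sets $c=\epsilon$.

For the coupled system, a \emph{profile} assigns a message vector to each section. Maps act on profiles section by section, and inequalities are coordinatewise. The window averages of width $w$ are
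\[
 (\mathcal M_\pm x)_i=\frac1w\sum_{r=0}^{w-1}x_{i\pm r}.
\]
Two coupling conventions are treated in \cite{Kasai}, and we cover both.

\begin{definition}[Ideally seeded DE]\label{def:seeded}
Let $\mathcal S\subsetneq\mathbb Z/L\mathbb Z$ be an interval of at least $w$ sections. Put $\epsilon_i=0$ on $\mathcal S$ and $\epsilon_i=\epsilon$ elsewhere. All variable messages are held at zero on $\mathcal S$. Outside $\mathcal S$, the messages $a,b,d,e$ start at one and follow one of two rules. In both, $\hat c=1-(1-\Mm b)^k$.

The \emph{native} recursion and its residuals are
\begin{align*}
 x_Z^+&=f_Z\bigl(\Mp g_Z(\Mm x_Z;(\epsilon_i)_i)\bigr),
 & r_{Z,i}&=\epsilon_i\hat c_i,\\
 x_X^+&=f_X\bigl(\Mm g_X(\Mp x_X)\bigr),
 & r_{X,i}&=\epsilon_i(\Mm\hat e)_i^k,
\end{align*}
where $(\hat d,\hat e)=g_X(\Mp x_X)$. The \emph{common-window} recursion and its residuals are
\begin{align*}
 x_Z^+&=f_Z\bigl(\Mp g_Z(\Mm x_Z;\Mm c)\bigr),
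 & r_{Z,i}&=\epsilon_i(\Mp\hat c)_i,\\
 x_X^+&=f_X\bigl(\Mp g_X(\Mm x_X)\bigr),
 & r_{X,i}&=\epsilon_i(\Mp\hat e)_i^k,
\end{align*}
where $(\hat d,\hat e)=g_X(\Mm x_X)$, the message $c_i$ starts at one outside $\mathcal S$, and $c_i^+=\epsilon_i$.
\end{definition}

\section{Vector Potentials and the Product Rule}\label{sec:coupling}

We use the potential of \cite{YJNP} at a fixed channel. The update maps need not be differentiable, and $g(0)$ need not vanish. The second freedom lets us treat the Z side without a change of variables.

\begin{definition}[Monotone potential system]\label{def:system}
Let $f,g:[0,1]^m\to[0,1]^m$ be continuous and order-preserving. Let $D$ be a positive diagonal matrix, and write $\ip xy=x^TDy$. Suppose that $\nabla F=Df$ and $\nabla G=Dg$ for functions with $F(0)=G(0)=0$. The \emph{potential} of the system is
\[
 U(x)=\ip x{g(x)}-G(x)-F(g(x)),
\]
and a \emph{fixed point} is a solution of $x=f(g(x))$.
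\end{definition}

For $u\leq v$, integration along the segment from $u$ to $v$ gives
\begin{equation}\label{eq:segment}
 \ip{v-u}{g(u)}\leq G(v)-G(u),\qquad
 \ip{f(u)}{v-u}\leq F(v)-F(u).
\end{equation}
In particular $F\geq0$. For a profile $x$, write $Tx=f(\Mp g(\Mm x))$. The following criterion allows an inequality in the update, so that it applies to both rules of Definition~\ref{def:seeded}.

\begin{theorem}[Seeded convergence criterion]\label{thm:coupling}
Suppose that a monotone potential system and a width $w$ satisfy
\begin{equation}\label{eq:criterion}
 w\,U(x)>\ip x{g(x)}\qquad\text{at every fixed point }x\neq0.
\end{equation}
Let $\xi^{(0)},\xi^{(1)},\ldots$ be $[0,1]^m$-valued profiles on $\mathbb Z/L\mathbb Z$ that vanish on the same $w$ consecutive sections and satisfy $\xi^{(\ell+1)}\leq T\xi^{(\ell)}$. Then $\xi^{(\ell)}\to0$.
\end{theorem}

\begin{proof}
Define profiles on $\mathbb Z$ by $x_i^{(\ell)}=0$ for $i\leq0$ and
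\[
 x_i^{(0)}=(1,\ldots,1),\qquad x_i^{(\ell+1)}=(Tx^{(\ell)})_i\qquad(i\geq1).
\]
Since $T$ preserves order and commutes with translations, $x_i^{(\ell)}$ is nonincreasing in $\ell$ and nondecreasing in $i$. The limit $x=\lim_\ell x^{(\ell)}$ is therefore a nondecreasing profile with $x_i=(Tx)_i$ for $i\geq1$. By continuity, $x_\infty=\lim_{i\to\infty}x_i$ is a fixed point.

Extend $\xi^{(\ell)}$ periodically to $\mathbb Z$, numbered so that it vanishes for $-w<i\leq0$. An update at $i\geq1$ reads only sections with index greater than $-w$. Induction on $\ell$ thus gives $\xi_i^{(\ell)}\leq x_i^{(\ell)}$ for all $i>-w$, and it suffices to show $x_\infty=0$.

Put $z=\Mm x$ and $y=\Mp g(z)$, so that $x\leq f(y)$. The profile $z$ is nondecreasing from $0$ to $x_\infty$, and $y$ is nondecreasing from $g(0)$ to $y_\infty=g(x_\infty)$. Write $\Delta x_i=x_{i+1}-x_i$. Summing the increments of $\ip{x_i}{y_i}$ over $\mathbb Z$ gives
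\[
 \ip{x_\infty}{y_\infty}
 =\sum_i\ip{\Delta x_i}{y_i}+\sum_i\ip{x_i}{\Delta y_i}
  +\sum_i\ip{\Delta x_i}{\Delta y_i},
\]
with all terms nonnegative. In the first sum, move $\Mp$ to the other factor, where it becomes $\Mm$. Then \eqref{eq:segment} and telescoping give
\begin{align*}
 \sum_i\ip{\Delta x_i}{y_i}&=\sum_i\ip{\Delta z_i}{g(z_i)}\leq G(x_\infty),\\
 \sum_i\ip{x_i}{\Delta y_i}&\leq\sum_i\ip{f(y_i)}{\Delta y_i}
   \leq F(y_\infty)-F(g(0))\leq F(y_\infty).
\end{align*}
Since $\Delta y_i=(g(z_{i+w})-g(z_i))/w\leq y_\infty/w$, the third sum is at most $\ip{x_\infty}{y_\infty}/w$. Hence $w\,U(x_\infty)\leq\ip{x_\infty}{g(x_\infty)}$, and \eqref{eq:criterion} forces $x_\infty=0$.
\end{proof}

\begin{remark}[Origin of the argument]
Comparison with a monotone one-sided system is standard \cite{KRU,YJNP}. Kudekar, Richardson and Urbanke \cite{KRUwave} recover the uncoupled potential by integrating along a spatial fixed point of a scalar system, and they also bound the discretization error. Kasai \cite[Lemma 3.1 and Proposition 3.2]{KasaiMD} proves an endpoint identity for vector profiles on the real line and applies it to a half-line iteration. The proof above follows the same plan directly on $\mathbb Z$. Monotonicity gives the errors in the first two sums a favorable sign, so no passage to or from the continuum is needed.
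\end{remark}

\section{Constituent Potentials and Their Fixed Points}\label{sec:potentials}

Fix $\epsilon\in[0,1]$ and set $c=\epsilon$. Each constituent is a monotone potential system with $D=\operatorname{diag}(j,k)$, as one checks by differentiating
\begin{align*}
 F_X&=\tfrac jk\hat d^k+\epsilon\hat e^k,
 &G_X&=jd+ke-1+(1-d)^j(1-e)^k,\\
 F_Z&=\hat a^j\hat b^k,
 &G_Z&=ja+kb-\tfrac jk\bigl[1-(1-a)^k\bigr]-(1-\epsilon)\bigl[1-(1-b)^k\bigr].
\end{align*}
The potentials are
\begin{align}
 U_X(d,e;\epsilon)={}&1-(1-d)^j(1-e)^k-jd(1-\hat d)-ke(1-\hat e)\notag\\
   &-\tfrac jk\hat d^k-\epsilon\hat e^k,\label{eq:UX}\\
 U_Z(a,b;\epsilon)={}&1-\hat a^j\hat b^k-j(1-\hat a)a-k(1-\hat b)b\notag\\
   &-\tfrac jk(1-a)^k-(1-\epsilon)(1-b)^k+\tfrac jk-\epsilon.\label{eq:UZ}
\end{align}
In \cite{Kasai}, the Z-side potential has $c$ as a third coordinate. With $\hat c=1-(1-b)^k$, this adds $c\hat c$ to the inner product and $\epsilon\hat c$ to $F_Z$. Every fixed point has $c=\epsilon$, where the two additions cancel. The thresholds defined next are therefore those of \cite{Kasai}.

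\begin{definition}[Energy gaps and potential thresholds]
For $\bullet\in\{Z,X\}$, let $\Delta E_\bullet(\epsilon)$ be the infimum of $U_\bullet$ over the nonzero fixed points at channel $\epsilon$. Put
\[
 \epsilon_{\mathrm{pot},\bullet}
 =\sup\{\epsilon_0\in[0,1]:\Delta E_\bullet(\epsilon)>0\text{ for all }0\leq\epsilon<\epsilon_0\},
 \qquad
 \epot=\min\{\epsilon_{\mathrm{pot},Z},\epsilon_{\mathrm{pot},X}\}.
\]
\end{definition}

On each side the origin is a fixed point with potential zero. Each side also has a \emph{trivial} fixed point, at which both check messages equal one:
\begin{equation}\label{eq:trivial}
 U_Z(1,1;\epsilon)=\frac jk-\epsilon,\qquad
 U_X(1,\epsilon;\epsilon)=1-\frac jk-\epsilon.
\end{equation}
The remaining fixed points are \emph{nontrivial}. On the X side, $d=1$ implies $\hat d=\hat e=1$ and hence $e=\epsilon$. The nontrivial X-side fixed points are thus the nonzero ones with $d<1$.

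\section{Constituent Potential Positivity}\label{sec:positivity}

\subsection{Classical Duality and Existing Results}

The X side is the classical MN recursion with degrees $(\ell,r,g)=(k,j,k)$. Positivity at nontrivial fixed points was proved for $(\ell,2,2)$ in \cite{OJKP}, for $(\ell,3,3)$ in \cite{OK}, and for $(k,j,k)$ with $2\leq j<k\leq60$ in \cite[Theorem 4]{Kasai}. The result of \cite[Lemma 6.3]{KasaiMD} covers all $\ell>r\geq2$ and $g\geq2$. We treat only the triples $(k,j,k)$, which are the ones the CSS theorem needs.

The Z side reduces to the X side by HA--MN duality \cite{KS,OJKP}, in the form used in \cite{Kasai}.

\begin{lemma}[Duality]\label{lem:duality}
Let $(a,b)\neq0$ be a Z-side fixed point at channel $\epsilon$. Then $(d,e)=(1-\hat a,1-\hat b)$ is an X-side fixed point with the same $j,k$ at channel $1-\epsilon$. It has $d<1$, and
\[
 U_Z(a,b;\epsilon)=U_X(d,e;1-\epsilon)+\frac jk-\epsilon.
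\]
\end{lemma}

\begin{proof}
We have $\hat d=1-\hat a^{j-1}\hat b^k=1-a$ and $\hat e=1-\hat a^j\hat b^{k-1}=1-b$. Hence $\hat d^{k-1}=d$ and $(1-\epsilon)\hat e^{k-1}=e$. The identity follows by comparing \eqref{eq:UX} and \eqref{eq:UZ} term by term. If $d=1$, then $\hat a=0$, which gives $a=b=0$.
\end{proof}

\subsection{Counting Erased Inputs at One Check}

An X-side check has $j$ inputs erased with probability $d$ and $k$ inputs erased with probability $e$. Accordingly, let $I_1,\ldots,I_{j+k}$ be independent Bernoulli variables with means $p_i=d$ for $i\leq j$ and $p_i=e$ for $i>j$. Put
\[
 N=\sum_iI_i,\qquad Q=\Pr(N\geq2),\qquad J=\mathbb E\bigl[N\,\mathbf 1_{\{N\geq2\}}\bigr],
 \qquad \kappa=2+\ln(k-1).
\]
Since $\ln2<0.7$, $\ln3<1.2$, and $\kappa$ grows by at most $1/2$ when $k\geq3$ increases by one,
\begin{equation}\label{eq:kappa}
 \kappa<0.9\,k\quad(k\geq3),\qquad \kappa<0.8\,k\quad(k\geq4).
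\end{equation}

When BP stalls, $Q$ and $J$ count the surviving checks and edges per original check. Every variable has degree $k$, so $J/k$ counts the surviving variables. Reading the potential as checks minus variables is familiar from the Maxwell construction \cite{MMU}. The step we add is the bound $J\leq\kappa Q$.

\begin{theorem}[MN positivity]\label{thm:positive}
Let $2\leq j<k$ and $\epsilon\in[0,1]$. At every nontrivial X-side fixed point $x=(d,e)$,
\begin{equation}\label{eq:positive}
 U_X(x;\epsilon)\geq\Bigl(1-\frac\kappa k\Bigr)Q
 \geq\Bigl(\frac1\kappa-\frac1k\Bigr)\ip x{g_X(x)}>0.
\end{equation}
\end{theorem}

\begin{proof}
The probability that input $i$ and at least one other input are erased is $d\hat d$ for $i\leq j$ and $e\hat e$ for $i>j$. Hence
\[
 J=jd\hat d+ke\hat e=\ip x{g_X(x)}.
\]
The first line of \eqref{eq:UX} is $1-\Pr(N=0)-\Pr(N=1)=Q$. At a fixed point, $\hat d^k=d\hat d$ and $\epsilon\hat e^k=e\hat e$, so the second line is $-J/k$. Thus
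\[
 U_X=Q-J/k.
\]
Scan the inputs in order and count the erasures after the second one. By independence,
\[
 J-2Q=\sum_{i\geq3}p_i\Pr(I_1+\cdots+I_{i-1}\geq2)\leq Q\sum_{i\geq3}p_i.
\]
The fixed-point equation $d=\hat d^{k-1}$, with $d<1$, bounds the last sum:
\[
 \exp\Bigl(-\sum_{i\geq3}p_i\Bigr)\geq(1-d)^{j-2}(1-e)^k
 =\frac{1-\hat d}{1-d}
 =\frac1{1+\hat d+\cdots+\hat d^{k-2}}\geq\frac1{k-1}.
\]
So $J\leq\kappa Q$, which gives the first two inequalities in \eqref{eq:positive}. The last holds because $\kappa<k$ and $J\geq Q\geq\max\{d,e\}^2>0$.
\end{proof}

Theorem~\ref{thm:positive} is all the positivity that convergence requires. The energy gap is an infimum, so for the threshold formula we also record a uniform bound. It improves the constant $10^{-6}$ certified in \cite[Theorem 4]{Kasai}.

\begin{lemma}[Uniform bound]\label{lem:uniform}
Under the hypotheses of Theorem~\ref{thm:positive}, $U_X(x;\epsilon)>1/2250$.
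\end{lemma}

\begin{proof}
Let $q=\Pr(N\geq1)>0$. Since $\hat d,\hat e\leq q$, we have $d,e\leq q^{k-1}$. The union bound gives $q\leq(2k-1)q^{k-1}\leq5^{k-2}q^{k-1}$, so $q\geq1/5$. Because $j,k\geq2$, the inputs split into two groups that each contain at least a third of each type. Each group is free of erasures with probability at most $(1-q)^{1/3}\leq1-q/3$. The groups are independent, so $Q\geq(q/3)^2\geq1/225$. Finally $U_X>Q/10$ by \eqref{eq:kappa} and \eqref{eq:positive}.
\end{proof}

\section{Potential Thresholds and Seeded Convergence}\label{sec:main}

We can now prove the two assertions of Kasai's theorem. The first identifies the thresholds.

\begin{theorem}[Potential thresholds]\label{thm:thresholds}
For integers $2\leq j_Z<k$ and $2\leq j_X<k$,
\[
 \epsilon_{\mathrm{pot},Z}=\frac{j_Z}{k},\qquad
 \epsilon_{\mathrm{pot},X}=1-\frac{j_X}{k}.
\]
If moreover $j_Z<j_X$ and $j_Z+j_X=k$, then $\epot=\ehash$.
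\end{theorem}

\begin{proof}
An X-side fixed point with $d<1$ is zero or nontrivial, so its potential is nonnegative by Theorem~\ref{thm:positive}. Lemma~\ref{lem:duality} and \eqref{eq:trivial} then give
\begin{equation}\label{eq:gapZ}
 \Delta E_Z(\epsilon)=\frac{j_Z}{k}-\epsilon.
\end{equation}
Lemma~\ref{lem:uniform} and \eqref{eq:trivial} give
\[
 \min\Bigl\{\frac1{2250},\,1-\frac{j_X}{k}-\epsilon\Bigr\}
 \leq\Delta E_X(\epsilon)\leq1-\frac{j_X}{k}-\epsilon.
\]
Both threshold formulas follow. If $j_Z+j_X=k$, both thresholds equal $j_Z/k$, and so does $\ehash$ by \eqref{eq:hash}.
\end{proof}

The second assertion is convergence below the smaller threshold, with a width that does not depend on the chain length.

\begin{theorem}[Convergence from an ideal seed]\label{thm:main}
Let $2\leq j_Z<j_X<k$ be integers, and let
\[
 0\leq\epsilon<\epot=\min\Bigl\{\frac{j_Z}{k},\,1-\frac{j_X}{k}\Bigr\},
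 \qquad w\geq\frac{2k}{\epot-\epsilon}.
\]
Take any seed interval $\mathcal S$ of at least $w$ sections and any finite $L>|\mathcal S|$. In both recursions of Definition~\ref{def:seeded}, the messages $a_i,b_i,d_i,e_i$ and the residuals $r_{Z,i},r_{X,i}$ tend to zero in every section.
\end{theorem}

\begin{proof}
Put $\delta=\epot-\epsilon$. We first check \eqref{eq:criterion} for both constituents. At a nonzero Z-side fixed point, and at the trivial X-side fixed point, \eqref{eq:gapZ} and \eqref{eq:trivial} give $U\geq\delta$. Hence
\[
 w\,U\geq2k>j+k\geq\ip x{g(x)}.
\]
The inequalities $2\leq j_Z<j_X<k$ imply $k\geq4$ and $\delta<1/2$, so $w>4k$. At a nontrivial X-side fixed point, \eqref{eq:kappa} and \eqref{eq:positive} give $U_X>\ip x{g_X(x)}/(4k)$. Thus \eqref{eq:criterion} holds there too.

It remains to check $\xi^{(\ell+1)}\leq T\xi^{(\ell)}$, which is automatic on the seed. On the Z side, $g_Z$ is nondecreasing in its channel argument. That argument is at most $\epsilon$ throughout the native recursion, and after the first update in the common-window recursion. The inequality therefore holds for $\ell\geq1$. On the X side, it holds with equality off the seed for the common-window recursion. The same is true for the native recursion after the reflection $i\mapsto-i$, which exchanges $\Mp$ and $\Mm$.

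Theorem~\ref{thm:coupling} now gives $a_i,b_i,d_i,e_i\to0$. The residuals are polynomials in these messages without constant term, so they also tend to zero.
\end{proof}

In particular, for all integers $j\geq2$ and $\lambda\geq1$, the equal-rate triple $(j,j+\lambda,2j+\lambda)$ has design rate $\lambda/(2j+\lambda)$, and Theorem~\ref{thm:main} applies to every $\epsilon<\ehash=j/(2j+\lambda)$. For the example $(4,8,12)$ of \cite{Kasai}, the threshold is $1/3$ and every $w\geq24/(1/3-\epsilon)$ suffices.

\section{Conclusion and Future Work}

For all $2\leq j_Z<j_X<k$, the potential thresholds and the convergence of ideally seeded DE rest on duality and two inequalities. At a nontrivial MN fixed point, the number of erased inputs of a check satisfies $\mathbb E[N\mid N\geq2]\leq2+\ln(k-1)$. At the far end $x$ of a stalled half-line profile, $w\,U(x)\leq\ip x{g(x)}$.

The width in Theorem~\ref{thm:main} is sufficient, and we do not claim that it is sharp. The numerical experiment in \cite{Kasai} converges at a much smaller width. We have also not addressed the finite-length questions raised there, namely how to realize the ideal seed in a CSS code, what that costs in rate, and whether the logical block-error probability vanishes.

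\begin{thebibliography}{99}

\bibitem{CS}
A.~R. Calderbank and P.~W. Shor, ``Good quantum error-correcting codes exist,'' \emph{Phys. Rev. A}, vol.~54, pp.~1098--1105, 1996.

\bibitem{Steane}
A.~M. Steane, ``Multiple-particle interference and quantum error correction,'' \emph{Proc. R. Soc. Lond. A}, vol.~452, pp.~2551--2577, 1996.

\bibitem{BDS}
C.~H. Bennett, D.~P. DiVincenzo, and J.~A. Smolin, ``Capacities of quantum erasure channels,'' \emph{Phys. Rev. Lett.}, vol.~78, pp.~3217--3220, 1997.

\bibitem{MacKay}
D.~J.~C. MacKay, ``Good error-correcting codes based on very sparse matrices,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~2, 1999.

\bibitem{HA}
C.-H. Hsu and A.~Anastasopoulos, ``Capacity-achieving codes with bounded graphical complexity and maximum likelihood decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~3, 2010.

\bibitem{KasaiGV}
K.~Kasai, ``Finite-degree quantum LDPC codes reaching the Gilbert--Varshamov bound,'' arXiv:2603.24588, 2026.

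\bibitem{FZ}
A.~Jim\'enez Felstr\"om and K.~S. Zigangirov, ``Time-varying periodic convolutional codes with low-density parity-check matrix,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~6, 1999.

\bibitem{KRU}
S.~Kudekar, T.~Richardson, and R.~Urbanke, ``Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~2, 2011.

\bibitem{YJNP}
A.~Yedla, Y.-Y. Jian, P.~S. Nguyen, and H.~D. Pfister, ``A simple proof of threshold saturation for coupled vector recursions,'' arXiv:1208.4080, 2012.

\bibitem{KS}
K.~Kasai and K.~Sakaniwa, ``Spatially-coupled MacKay--Neal codes and Hsu--Anastasopoulos codes,'' \emph{IEICE Trans. Fundamentals}, vol.~E94-A, 2011.

\bibitem{OJKP}
N.~Obata, Y.-Y. Jian, K.~Kasai, and H.~D. Pfister, ``Spatially-coupled multi-edge type LDPC codes with bounded degrees that achieve capacity on the BEC under BP decoding,'' in \emph{Proc. IEEE ISIT}, 2013.

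\bibitem{OK}
T.~Okazaki and K.~Kasai, ``Spatially-coupled MacKay--Neal codes with no bit nodes of degree two achieve the capacity of BEC,'' in \emph{Proc. IEEE ISIT}, 2014.

\bibitem{Kasai}
K.~Kasai, ``Spatially coupled MacKay--Neal/Hsu--Anastasopoulos CSS codes achieve the quantum-erasure hashing bound by seeded BP decoding,'' arXiv:2606.32001, 2026.

\bibitem{KasaiMD}
K.~Kasai, ``Threshold saturation from a bounded region in multidimensional spatially coupled codes over the BEC,'' arXiv:2609.24568, 2026.

\bibitem{KRUwave}
S.~Kudekar, T.~Richardson, and R.~Urbanke, ``Wave-like solutions of general one-dimensional spatially coupled systems,'' arXiv:1208.5273, 2012.

\bibitem{MMU}
C.~M\'easson, A.~Montanari, and R.~Urbanke, ``Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~12, 2008.

\end{thebibliography}
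\end{document}
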